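\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{assumOne}{Assumption (A1)}
\newtheorem*{assumTwo}{Assumption (A2)}
\newtheorem*{oracle}{Oracle 1}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\epsmax}{\varepsilon_{\max}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\Bcl}{\bar{B}}

\title{A short proof of superlinear convergence for higher-order
cutting-plane models via one-sided estimates}
\author{Claude}
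\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A higher-order cutting-plane model replaces the affine cuts of a bundle method
by Taylor polynomials. Gebken and Ulbrich proved that the serious steps of a
trust-region method built on such models converge locally R-superlinearly for
lower-$\calC^2$ functions with polynomial growth. We give a short,
self-contained proof of their theorem, with the same hypotheses, algorithm, and
conclusions. We first bound a single cut from below and from above in terms of
the objective. The lower bound ends the null steps, and the upper bound, used
only at the minimum, yields the rate in one chain of inequalities. Finally, we
show that the same proof applies to an example with unbounded Hessians, for
which the model error estimate of the original proof fails.
\end{abstract}

\section{Introduction}\label{sec:intro}

The speed of a model-based method is usually explained by how closely the model
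follows the objective $f$. For the cutting-plane method in convex optimization
\cite{K1960}, there is a more economical explanation. Each cut is Lipschitz
continuous and touches $f$, so trial points at which the model is poor cannot
accumulate. Each cut also lies below $f$, so a model minimizer at which the
model is good is nearly optimal. Both facts concern one cut at a time. We show
that this reasoning suffices for the main theorem of Gebken and Ulbrich
(\cite{GU2026a}, Thm.\ 4.4), where neither $f$ nor the cuts need to be convex.
In their trust-region bundle method, the cuts are Taylor polynomials of order
$q$. If $f$ grows with order $p \leq q$ around its minimum $x^*$, and the first
trust region is small and contains $x^*$, then their theorem asserts that all
trust regions contain $x^*$, that the trust-region constraint is inactive from
the second serious step on, and that the serious steps converge with R-order
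$(q+\sigma)/p$. Here $\sigma \in (0,1)$ is a parameter of the method.

The earlier work closest to our argument is the following:
\begin{itemize}
\item The \emph{original proof} in \cite{GU2026a} is the only one we know of.
It rests on four lemmas: a two-sided estimate, on the whole trust region,
between the model and an auxiliary max-function $f^W$ that depends on the bundle
$W$ (Lem.\ 3.1), an estimate for model minimizers (Lem.\ 3.2), a subsequence
argument for the null steps (Lem.\ 4.1), and two families of inequalities for
the radii (Lem.\ 4.3). The companion paper \cite{GU2026b} on globalization also
works with $f^W$.
\item \emph{One-sided models}, which are Lipschitz continuous, exact at their
center, and lie below $f$ up to a quadratic error, were used by Davis and
Drusvyatskiy \cite{DD2019} for weakly convex problems. Our
Lem.\ \ref{lem:cuts} is a higher-order analogue of these properties.
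\item \emph{Semismoothness} \cite{M1977} controls a linearization only at one
reference point. With the solution as that point, it drives the superlinear
method of Charisopoulos and Davis \cite{CD2022}, who also mention a one-sided
variant (cf.\ \cite{CD2022}, (7) and (8)). We use our upper bound in the same
way.
\item \emph{Separation of trial points} is a classical way to prove termination
of cutting-plane methods, in the spirit of Kelley \cite{K1960}. See
\cite{GMPS2024}, Sec.\ 4, for a recent use with nonconvex cuts.
\end{itemize}

The idea of our proof is to compare each cut directly with $f$. We keep the
induction of \cite{GU2026a}, which maintains $x^*$ in the trust region by
combining growth, the stopping test, and minimality. What we remove is most of
the work that supports it. The function $f^W$, the two-sided estimate for the
model, and its case distinction are not needed at all. Termination of the null
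steps becomes a single inequality, with no subsequences or limits. Finally, we
prove the stronger statement that $x^*$ lies within \emph{half} the radius of
the new iterate. Inactivity of the constraint is then just the triangle
inequality, and one identity replaces the lemma on the radii.

Sec.\ \ref{sec:prelim} fixes the setting and Sec.\ \ref{sec:cuts} proves the two
bounds for a cut. In Sec.\ \ref{sec:convergence} we prove the theorem and then
draw two consequences from the argument. Sec.\ \ref{sec:outlook} lists what
remains open. The full proof consists of Lem.\ \ref{lem:cuts}, the identity
\eqref{eq:radii}, and the proof of Thm.\ \ref{thm:main}. It relies only on
compactness, the mean value theorem, and Taylor's theorem.

\section{Preliminaries}\label{sec:prelim}

This section recalls the setting of \cite{GU2026a}. We write $\|\cdot\|$ for the
Euclidean norm and $\Bcl_\eps(x)$ for the closed ball with center $x$ and radius
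$\eps$. The Taylor polynomial of order $q$ of a smooth function $g$, centered at
$y$ and evaluated at $z$, is denoted by $T^q g(z,y)$. A sequence $(x^j)_j$
converges to $x^*$ \emph{R-superlinearly with order} $Q > 1$ if
$\|x^j - x^*\| \leq \eta_j$ for positive numbers $\eta_j \to 0$ such that
$\eta_{j+1}/\eta_j^Q$ is bounded.

Let $U \subseteq \R^n$ be open and convex, $f : U \to \R$, and
$q,p \in \N = \{1,2,\dots\}$. The first assumption fixes a representation of $f$
as a maximum of smooth \emph{selection functions}, and the second one adds
growth of order $p$.

\begin{assumOne}
It holds $f = \max_{s \in S} f_s$ on $U$, where $S$ is a compact topological
space, each $f_s : U \to \R$ is $\calC^{q+1}$, and the partial derivatives of
$f_s$ of orders $0,\dots,q+1$ are jointly continuous in $(s,x) \in S \times U$.
\end{assumOne}

\begin{assumTwo}
In addition to (A1), there are $x^* \in U$ and $\beta > 0$ with
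\[
    f(x) - f(x^*) \geq \beta \|x - x^*\|^p \quad \forall x \in U.
\]
\end{assumTwo}

The method sees $f$ only through the following oracle:

\begin{oracle}
Given $y \in U$, the oracle returns $f(y)$ and the derivatives of $f_{s(y)}$ at
$y$ up to order $q$, where $s(y) \in S$ is an undisclosed index with
$f_{s(y)}(y) = f(y)$.
\end{oracle}

\section{Higher-order cuts and one-sided error estimates}\label{sec:cuts}

In this section, we recall the models and prove the only lemma we need. A call
of Oracle 1 at $y$ determines a \emph{cut} $P_y$, and a finite, nonempty
\emph{bundle} $W \subseteq U$ determines the \emph{$q$-order cutting-plane
model} $\T^W$ of \cite{GU2026a}:
\[
    P_y(z) := T^q f_{s(y)}(z,y), \qquad \T^W(z) := \max_{y \in W} P_y(z).
\]
A cut can fall below $f$ by a first-order term, but it can exceed $f$ only by a
term of order $q+1$:

\begin{lemma}\label{lem:cuts}
Assume (A1) and let $B \subseteq U$ be a closed ball. There are $K, L > 0$ such
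that for all $y,z \in B$,
\begin{align}
    f(z) - P_y(z) &\leq L \|z - y\|, \label{eq:lower} \\
    P_y(z) - f(z) &\leq K \|z - y\|^{q+1}. \label{eq:upper}
\end{align}
\end{lemma}

\begin{proof}
The partial derivatives in (A1) are bounded on the compact set $S \times B$.
Hence the gradients of all $f_s$, $s \in S$, and of all polynomials $P_y$,
$y \in B$, have a common bound $L/2$ on $B$. These functions, and therefore also
$f = \max_s f_s$, are thus $(L/2)$-Lipschitz on $B$. Since $P_y(y) = f(y)$, this
gives \eqref{eq:lower}. By Taylor's theorem, the bound on the derivatives of
order $q+1$ yields a $K > 0$ with
\begin{equation}\label{eq:taylor}
    |P_y(z) - f_{s(y)}(z)| \leq K \|z - y\|^{q+1} \quad \forall y,z \in B.
\end{equation}
Since $f_{s(y)} \leq f$, this gives \eqref{eq:upper}.
\end{proof}

\section{R-superlinear convergence of the trust-region bundle method}
\label{sec:convergence}

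In this section, we first state the method and prove its convergence.
Afterwards, we count oracle calls for finite $S$ and consider an example that
lies outside of the original theory.

Let $q \geq p$, $\sigma, \kappa \in (0,1)$, and $Q := (q+\sigma)/p > 1$. The
method is Alg.\ \ref{algo:method}. It is Alg.\ 4.2 of \cite{GU2026a} with its
subroutine written out. In Step \ref{step:min}, any global minimizer may be
chosen, and one exists since $\T^W$ is continuous.

\begin{algorithm}[ht]
\caption{Local method of Gebken and Ulbrich}
\label{algo:method}
\begin{algorithmic}[1]
\Require Oracle 1, $x^1 \in U$, $\eps_1 > 0$, orders $q \geq p$, parameters
$\sigma, \kappa \in (0,1)$.
\For{$j = 1,2,\dots$}
    \State Set $\eps_j = \eps_1 \kappa^{Q^{j-1} - 1}$ and $W = \{x^j\}$.
    \label{step:init}
    \State Compute a minimizer $z$ of $\T^W$ over $\Bcl_{\eps_j}(x^j)$ and call
    the oracle at $z$. \label{step:min}
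    \State If $f(z) - \T^W(z) > \eps_j^{q+\sigma}$, add $z$ to $W$ and return to
    Step \ref{step:min} (\emph{null step}). \label{step:test}
    \State Set $x^{j+1} = z$ and $W_j = W$ (\emph{serious step}).
\EndFor
\end{algorithmic}
\end{algorithm}

The radii $\eps_j = (\eps_1/\kappa)\,\kappa^{Q^{j-1}}$ decrease to zero. Raising
this formula to the power $q + \sigma = pQ$ shows that
\begin{equation}\label{eq:radii}
    \eps_j^{q+\sigma} = (\eps_1/\kappa)^{q+\sigma-p}\, \eps_{j+1}^p
    \quad \forall j \in \N.
\end{equation}
So the tolerance in Step \ref{step:test} is a fixed multiple of $\eps_{j+1}^p$,
and the factor is small when $\eps_1$ is small. The following is Thm.\ 4.4 of
\cite{GU2026a}, with $\eps_j/2$ in place of $\eps_j$ in the first inequality.

\begin{theorem}\label{thm:main}
Assume (A2) with $q \geq p$, and let $\sigma, \kappa \in (0,1)$. There is an
$\epsmax > 0$ with the following property. If $0 < \eps_1 \leq \epsmax$ and
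$\|x^1 - x^*\| \leq \eps_1$, then all trust regions of Alg.\ \ref{algo:method}
lie in $U$, every iteration has finitely many null steps, and
\[
    \|x^j - x^*\| < \eps_j/2
    \quad \text{and} \quad
    \|x^j - x^{j+1}\| < \eps_j \quad \forall j \geq 2.
\]
In particular, $x^j \to x^*$ R-superlinearly with order $(q+\sigma)/p$.
\end{theorem}

\begin{proof}
Fix $r \in (0,1]$ with $B := \Bcl_{2r}(x^*) \subseteq U$, take $K$ and $L$ from
Lem.\ \ref{lem:cuts}, and let $C := 1 + 2^{q+1}K$. As $q + \sigma > p$, we can
choose $\epsmax \in (0,r]$ with
\begin{equation}\label{eq:small}
    C\, (\epsmax/\kappa)^{q+\sigma-p} < \beta/2^p.
\end{equation}
Suppose that the method has reached a point $x^j$ with
$\|x^j - x^*\| \leq \eps_j$, as is the case for $j = 1$. Then
$x^* \in \Bcl_{\eps_j}(x^j) \subseteq B$.

\noindent\textbf{Part 1:} If a null step adds $z$ to $W$, then by
\eqref{eq:lower},
\[
    \eps_j^{q+\sigma} < f(z) - \T^W(z) \leq f(z) - P_y(z) \leq L\|z - y\|
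    \quad \forall y \in W.
\]
So the bundle points are more than $\eps_j^{q+\sigma}/L$ apart from each other.
A ball cannot contain infinitely many such points, so the iteration ends with a
serious step.

\noindent\textbf{Part 2:} This serious step satisfies
\begin{align*}
    \beta \|x^{j+1} - x^*\|^p
    &\leq f(x^{j+1}) - f(x^*)
        && \text{by (A2)} \\
    &\leq \eps_j^{q+\sigma} + \T^{W_j}(x^{j+1}) - f(x^*)
        && \text{by Step \ref{step:test}} \\
    &\leq \eps_j^{q+\sigma} + \max_{y \in W_j} P_y(x^*) - f(x^*)
        && \text{by Step \ref{step:min}, as } x^* \in \Bcl_{\eps_j}(x^j) \\
    &\leq \eps_j^{q+\sigma} + K (2\eps_j)^{q+1}
        && \text{by \eqref{eq:upper}, as } \|x^* - y\| \leq 2\eps_j \\
    &\leq C \eps_j^{q+\sigma}
        && \text{as } \eps_j \leq 1 \\
    &< \beta\, (\eps_{j+1}/2)^p
        && \text{by \eqref{eq:radii} and \eqref{eq:small}.}
\end{align*}
Thus $\|x^{j+1} - x^*\| < \eps_{j+1}/2$, and by induction, all of the above holds
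for every $j \in \N$. For $j \geq 2$, the triangle inequality now gives
$\|x^j - x^{j+1}\| < (\eps_j + \eps_{j+1})/2 < \eps_j$. The order of convergence
follows because $\eps_{j+1}/\eps_j^Q$ is constant by \eqref{eq:radii}.
\end{proof}

This finishes the proof of the main result. For completeness, we also recover
the rate with respect to oracle calls for finite $S$, using the counting idea of
\cite{GU2026a}, Lem.\ 4.1(b) and Cor.\ 4.5. Let $j(l)$ be the iteration that
contains the $l$-th execution of Step \ref{step:min}. Apart from the initial
call at $x^1$, these executions account for all oracle calls.

\begin{corollary}\label{cor:finite}
If $S$ is finite, then $\epsmax$ in Thm.\ \ref{thm:main} can be chosen so that
each iteration executes Step \ref{step:min} at most $|S|$ times. In that case,
$(x^{j(l)})_l$ converges to $x^*$ R-superlinearly with order $Q^{1/|S|}$.
\end{corollary}

\begin{proof}
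Decrease $\epsmax$ so that $2^{q+1} K \epsmax^{1-\sigma} \leq 1$. If the point
$z$ in Step \ref{step:min} has $s(z) = s(y)$ for some $y \in W$, then by
\eqref{eq:taylor},
\[
    f(z) - \T^W(z) \leq f_{s(y)}(z) - P_y(z)
    \leq K(2\eps_j)^{q+1} \leq \eps_j^{q+\sigma},
\]
so the step is serious. Hence the points of $W_j$ have distinct indices, and
Step \ref{step:min} is executed $|W_j| \leq |S|$ times. It follows that
$j(l) \geq l/|S|$, so
$\|x^{j(l)} - x^*\| \leq \eta_l := (\eps_1/\kappa)\,\kappa^{Q^{l/|S| - 1}}$.
These bounds vanish, and $\eta_{l+1}/\eta_l^{Q^{1/|S|}}$ is constant.
\end{proof}

\begin{remark}\label{rem:used}
The proof of Thm.\ \ref{thm:main} uses (A1) and Oracle 1 only through
Lem.\ \ref{lem:cuts}, and it uses \eqref{eq:upper} only for $z = x^*$. The
conclusion therefore holds for any $f$ satisfying the growth inequality in (A2)
and any continuous cuts $P_y$ that satisfy \eqref{eq:lower}, and
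\eqref{eq:upper} with $z = x^*$, on a ball around $x^*$. Moreover,
Step \ref{step:init} may start from any finite, nonempty bundle in the trust
region, since Part 1 still separates the points that are added.
\end{remark}

The next example shows that these requirements are strictly weaker than the
original ones. It concerns the \emph{Half-and-half} function, which is minimized
in \cite{GU2026a}, Ex.\ 6.4, using the derivatives of $f$ itself. As pointed out
in \cite{GU2026a}, Sec.\ 7, the Hessians are unbounded near the minimum and
thus cannot come from Oracle 1.

\begin{example}\label{ex:half}
On $\R^8$ let
\[
    f(x) = h(x) + g(x), \qquad
    h(x) = \sqrt{x_1^2 + x_3^2 + x_5^2 + x_7^2}, \qquad
    g(x) = \sum_{i=1}^8 x_i^2/i^2.
\]
The growth inequality holds with $x^* = 0$, $p = 2$, and $\beta = 1/64$. Let
$q = 2$ and take $P_y = T^2 f(\cdot,y)$ if $h(y) \neq 0$, and $P_y = g$ otherwise.
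In the first case, since $g$ is quadratic,
\[
    f(z) - P_y(z) = h(z) - h(y) - \nabla h(y)^\top (z-y)
    - \tfrac{1}{2} (z-y)^\top \nabla^2 h(y) (z-y).
\]
This is at most $2\|z - y\|$, because $h$ is convex and $1$-Lipschitz. It is zero
for $z = 0$, because positive homogeneity gives $\nabla h(y)^\top y = h(y)$ and
$\nabla^2 h(y) y = 0$. In the second case, $f(z) - P_y(z) = h(z) - h(y)$ has the
same two properties. By Rem.\ \ref{rem:used}, the conclusion of
Thm.\ \ref{thm:main} holds for these cuts, with order $1 + \sigma/2$.

On the other hand, for the unit vectors $e_1, e_3$ and $y = t e_1$,
$z = \eps e_3$ with $0 < t \leq \eps$, we have
$P_y(z) - f(z) = \eps^2/(2t) - \eps$, which is unbounded as $t \to 0$. So there
is no bound for $\T^W - f$ on $\Bcl_\eps(0)$ that is uniform in
$W \subseteq \Bcl_\eps(0)$, whereas the estimate in \cite{GU2026a}, Lem.\ 3.1,
would imply one.
\end{example}

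\section{Discussion and outlook}\label{sec:outlook}

We derived the local convergence theorem of Gebken and Ulbrich from two
properties of an individual cut: it cannot drop quickly below $f$, and it almost
underestimates $f$ at the minimum. The argument leaves several questions open:
\begin{itemize}
\item Ex.\ \ref{ex:half} justifies the use of the derivatives of $f$ itself for
one function, and only for small initial radii. It would be useful to know for
which lower-$\calC^2$ functions these derivatives satisfy the conditions in
Rem.\ \ref{rem:used}.
\item Global optimality in Step \ref{step:min} enters only through the
inequality $\T^{W_j}(x^{j+1}) \leq \T^{W_j}(x^*)$. An additional error of order
$\eps_j^{q+\sigma}$ in it merely changes the constant $C$. We have not addressed
the question from \cite{GU2026a} whether local minimizers of the model suffice.
\item For infinite $S$, the separation in Part 1 bounds the number of null steps
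by a quantity that grows as $\eps_j \to 0$. As in \cite{GU2026a}, we obtain no
superlinear rate with respect to oracle calls in this case.
\end{itemize}

\begin{thebibliography}{9}

\bibitem{K1960}
J.\ E.\ Kelley, Jr.: The cutting-plane method for solving convex programs.
J.\ Soc.\ Indust.\ Appl.\ Math.\ \textbf{8}(4), 703--712 (1960).

\bibitem{GU2026a}
B.\ Gebken, M.\ Ulbrich: Superlinear convergence in nonsmooth optimization via
higher-order cutting-plane models. arXiv:2603.23236 (2026).

\bibitem{GU2026b}
B.\ Gebken, M.\ Ulbrich: Enclosing minima in nonsmooth optimization via trust
regions of higher-order cutting-plane models. arXiv:2603.23261 (2026).

\bibitem{DD2019}
D.\ Davis, D.\ Drusvyatskiy: Stochastic model-based minimization of weakly
convex functions. SIAM J.\ Optim.\ \textbf{29}(1), 207--239 (2019).

\bibitem{M1977}
R.\ Mifflin: Semismooth and semiconvex functions in constrained optimization.
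SIAM J.\ Control Optim.\ \textbf{15}(6), 959--972 (1977).

\bibitem{CD2022}
V.\ Charisopoulos, D.\ Davis: A superlinearly convergent subgradient method for
sharp semismooth problems. arXiv:2201.04611 (2022).

\bibitem{GMPS2024}
A.\ G\"o{\ss}, A.\ Martin, S.\ Pokutta, K.\ Sharma: Norm-induced cuts: outer
approximation for Lipschitzian constraint functions. arXiv:2403.11546 (2024).

\end{thebibliography}

\end{document}
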